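\documentclass[onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry,hyperref}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Douglas-Rachford splitting with growing step-sizes:\\
exact accelerated rates for the last iterate\\ when one function is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Douglas-Rachford splitting for minimizing the sum of two convex functions, one of which has an $\alpha^{-1}$-Lipschitz gradient. No strong convexity is assumed. After one forward-backward step, and under an explicit growth condition on the step-sizes, the worst-case objective error of the last iterate is exactly that of the proximal point algorithm applied to the whole sum. The step-sizes may grow linearly, so the method reaches the rate $O(1/k^2)$ without momentum, averaging, or restarts. With suitable relaxation parameters tending to $2$, the worst-case error is asymptotic to $R^2/(2\alpha k^2)$, where $R$ is the initial distance to a solution. This is half of the lower bound for deterministic methods that activate the smooth function through its gradient. For the unrelaxed method with step-sizes $h\alpha(k+1)$ we find two sharp thresholds: the proximal point bound holds if and only if $h\le1/4$, and the worst-case rate is $O(1/k^2)$ if and only if $h\le1/3$. We also prove the last-iterate rate $o(1/k)$ for every constant step-size, which answers a question of Davis and Yin. Last-iterate $O(1/k^2)$ rates follow for the Chambolle-Pock method with a smooth term and for ADMM with a strongly convex term.
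\end{abstract}

\textbf{Keywords: } Proximal algorithms, Douglas-Rachford splitting, acceleration, last-iterate convergence, worst-case analysis.

\section{Introduction}
\label{sec:intro}

Variational methods in signal and image processing combine a data term with a regularizer, and lead to the problem
\begin{equation}
\label{e:prob}
\underset{x\in\HH}{\text{minimize}}\;\; F(x):=f(x)+g(x),
\end{equation}
where $\HH$ is a real Hilbert space and $f$ and $g$ are convex. Often $\nabla f$ is $\alpha^{-1}$-Lipschitz continuous and the proximity operator of $f$ is also available. One must then decide whether to activate $f$ by a gradient step, as in forward-backward splitting (FBS), or by a proximal step, as in Douglas-Rachford splitting (DRS) and Peaceman-Rachford splitting (PRS) \cite{LM}.

The experiments in \cite{CG} favor the proximal step. Brice\~no-Arias and Pustelnik \cite{BP} support this observation by comparing linear convergence rates when $f$ is strongly convex and $g$ is smooth, and better proximal schemes for that setting are given in \cite{BR,BRT}. Strong convexity, however, excludes least-squares data terms with fewer observations than unknowns. Without it, \cite{BP} obtains weak convergence of the algorithms but no comparison. The usual bounds then point the other way. Gradient methods with momentum reduce the objective error as $O(1/k^2)$ \cite{BT,JDR}, whereas the last-iterate bound of \cite{DY} for DRS is $o(1/k)$ and requires a step-size below about $1.247\alpha$.

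We show that the advantage of proximal activation persists without strong convexity. The classical iteration suffices, provided that its step-size is allowed to grow.

\vspace{.3cm}
\noindent\textbf{Contributions} --
Our main result (Theorem~\ref{t:main}) gives the exact worst-case error of DRS, with relaxation parameters in $[1,2[$, for a large family of nondecreasing step-sizes $(\tau_k)_{k\in\NN}$. In the unrelaxed case, after one FBS step from a point at distance $R$ from a solution, the last iterate satisfies
\begin{equation}
\label{e:introbound}
F(y_k)-\min F\le\frac{R^2}{4(\alpha+\tau_0+\cdots+\tau_k)}.
\end{equation}
This is the tight bound of the proximal point algorithm applied to $f+g$, so splitting the sum costs nothing in the worst case. The choice $\tau_k=\alpha(k+1)/4$ is admissible and gives the leading constant of the FISTA bound. Over-relaxation divides this constant by four. The resulting method is asymptotically better, in the worst case, than every deterministic method that uses only values and gradients of $f$.

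Second, we determine how fast the step-sizes may grow (Theorem~\ref{t:sharp}). For $\tau_k=h\alpha(k+1)$ without relaxation, \eqref{e:introbound} holds for all problems and all $k$ exactly when $h\le1/4$, and the worst-case rate is $O(1/k^2)$ exactly when $h\le1/3$.

Third, we remove the step-size restriction of \cite{DY} for stationary DRS (Theorem~\ref{t:const}). Finally, we transfer the accelerated rate to the last iterates of the Chambolle-Pock method and of the alternating direction method of multipliers (ADMM).

\vspace{.3cm}
\noindent\textbf{Outline} --
Section~\ref{sec:prelim} contains the notation, the algorithm, and earlier results. The rates are stated and compared in Section~\ref{sec:rates}, and problems with linear operators are treated in Section~\ref{sec:lin}. The proofs of the theorems are in the appendices.

\section{Preliminaries, problem, and state-of-the-art}
\label{sec:prelim}

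\subsection{Convex analysis}
We follow the notation of \cite{BC}. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$. The conjugate of $g\in\Gamma_0(\HH)$ is $g^*$, and the indicator function of a set $C$ is $\iota_C$. For $\tau>0$, we have $y=\prox_{\tau g}x$ if and only if $x-y\in\tau\partial g(y)$. We write $f\in\mathscr{C}^{1,1}_{1/\alpha}(\HH)$ if $f$ is differentiable with an $\alpha^{-1}$-Lipschitz gradient. If such an $f$ is convex, then, for all $x$ and $y$ in $\HH$ \cite[Theorem~18.15]{BC},
\begin{equation}
\label{e:smooth}
\frac{\alpha}{2}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\scal{\nabla f(x)}{y-x}\le\frac{1}{2\alpha}\|y-x\|^2 .
\end{equation}
In particular, $\nabla f$ is $\alpha$-cocoercive: $\scal{\nabla f(y)-\nabla f(x)}{y-x}\ge\alpha\|\nabla f(y)-\nabla f(x)\|^2$.

\subsection{Problem and algorithm}

\begin{problem}
\label{prob}
Let $\alpha>0$, let $f\in\mathscr{C}^{1,1}_{1/\alpha}(\HH)$ be convex, and let $g\in\Gamma_0(\HH)$. Minimize $F=f+g$, which is assumed to have a minimizer $\widehat x$.
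\end{problem}

\noindent\textbf{Relaxed Douglas-Rachford splitting} --
Given $x_0\in\HH$, step-sizes $\tau_k>0$, and relaxation parameters $\lambda_k\in[1,2]$, we consider
\begin{equation}
\label{e:DR}
(\forall k\in\NN)\quad
\begin{cases}
y_k=\prox_{\tau_kg}\big(x_k-\tau_k\nabla f(x_k)\big),\\
x_{k+1}=\prox_{\tau_kf}\big(x_k+\tau_k\nabla f(x_k)+\lambda_k(y_k-x_k)\big).
\end{cases}
\end{equation}
The vector $\tau_k\nabla f(x_{k+1})$ is the difference between the argument and the value of $\prox_{\tau_kf}$. An iteration therefore costs one proximal step for each function and no gradient evaluation. If $\tau_k\equiv\tau$, then $z_k=x_k+\tau\nabla f(x_k)$ satisfies
\[
z_{k+1}=z_k+\lambda_k\big(\prox_{\tau g}(2\prox_{\tau f}z_k-z_k)-\prox_{\tau f}z_k\big),
\]
which is DRS for $\lambda_k\equiv1$ and PRS for $\lambda_k\equiv2$. The form \eqref{e:DR} is that of \cite{LM}; see \cite{LT} for its use with variable step-sizes.

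\vspace{.3cm}
\noindent\textbf{Initialization and worst-case error} --
Except in Theorem~\ref{t:const}, we start from $\overline x\in\HH$ with one FBS step,
\begin{equation}
\label{e:init}
x_0=\prox_{\alpha g}\big(\overline x-\alpha\nabla f(\overline x)\big),\qquad\text{and we set}\quad S_0=\alpha .
\end{equation}
The accumulated step-sizes at $x_k$ and at $y_k$ are $S_k$ and $T_k$, where
\begin{equation}
\label{e:ST}
S_{k+1}=S_k+\lambda_k\tau_k\quad\text{and}\quad T_k=S_k+\tau_k .
\end{equation}
For fixed $\alpha$ and $(\tau_k,\lambda_k)_{k\in\NN}$, the worst-case error of \eqref{e:DR}--\eqref{e:init} is
\begin{equation}
\EE_k=\sup\frac{F(y_k)-F(\widehat x)}{\|\overline x-\widehat x\|^2}.
\end{equation}
The supremum is over all real Hilbert spaces, all instances of Problem~\ref{prob}, and all $\overline x\ne\widehat x$.

\subsection{State-of-the-art on sublinear rates}
\label{ssec:art}

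The proximal point algorithm (PPA) iterates $\prox_{\tau_kF}$, which is rarely computable. If its step-sizes add up to $T$, its error is $O(R^2/T)$ \cite{Gul}, and the tight bound is $R^2/(4T)$ \cite{THG}. Relaxed versions are analyzed in \cite{WMYZ}.

Among methods with gradient steps, FBS with step-size $\alpha$ has worst-case error $R^2/(4\alpha k)$ \cite{TV}. Well-chosen step-sizes improve the exponent to $\log_2(1+\sqrt2)\approx1.27$ \cite{BA}, which is essentially the limit for gradient descent with prescribed step-sizes (see \cite{LY} and its references). With momentum, the bound is asymptotic to $2R^2/(\alpha k^2)$ for FISTA \cite{BT} and to $R^2/(\alpha k^2)$ for OptISTA \cite{JDR}. The latter constant is optimal \cite{Dro,JDR}.

For DRS with constant step-size $\tau$, Davis and Yin \cite[Theorems~3.1--3.3]{DY} prove that the best of the first $k$ objective errors is $o(1/k)$. They obtain this rate for the last iterate, together with $\|z_{k+1}-z_k\|^2=o(1/k^2)$, when $\tau/\alpha$ is below a constant close to $1.247$. They ask whether this constant can be improved \cite[Remark~3.1]{DY}. Conjectures for step-sizes of the order of $\alpha$ appear in \cite{AZ}. Sharp last-iterate bounds for DRS are also the subject of the recent preprint \cite{LH}. We have not examined its full text, and it may overlap with our statements on constant step-sizes.

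The idea of changing the step-sizes at a linear pace comes from \cite{CP11} and is used in \cite{DY3,CP16,Xu}. In the notation of Problem~\ref{prob}, those analyses give $O(1/k^2)$ bounds for $\|\nabla f(x_k)-\nabla f(\widehat x)\|^2$ or for objective values at weighted averages of the iterates. Non-ergodic accelerated rates are obtained in \cite{TZ,ST} by adding momentum or averaging steps to the iteration, and in \cite{PSB} by adding momentum to DRS when $f$ is quadratic. We know of no earlier $O(1/k^2)$ bound for the objective at the last iterate of \eqref{e:DR}.

\section{Convex optimization with one smooth function}
\label{sec:rates}

\subsection{Exact convergence rates}

\begin{theorem}
\label{t:main}
In the context of Problem~\ref{prob}, consider \eqref{e:DR}--\eqref{e:ST} and set $R=\|\overline x-\widehat x\|$. Suppose that one of the following conditions is satisfied.
\begin{enumerate}
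\item[\rm(a)] The sequence $(\tau_k)_{k\in\NN}$ is nondecreasing and, for every $k\in\NN$, $\lambda_k\in[1,2[$ and
\begin{equation}
\label{e:H}
\frac{2\tau_k^2}{\alpha}+\frac{\lambda_k\tau_k}{2-\lambda_k}\le S_k .
\end{equation}
\item[\rm(b)] $\lambda_k\equiv1$ and $\tau_k=h\alpha(k+1)$ for some $h\in\left]0,1/4\right]$.
\end{enumerate}
Then the following hold:
\begin{enumerate}
\item For every $k\in\NN$,
\begin{equation}
\label{e:main}
F(y_k)-F(\widehat x)\le\frac{R^2}{4T_k}\quad\text{and}\quad
\frac{\|x_k-y_k\|}{\tau_k}\le\frac{\sqrt2\,R}{S_k}.
\end{equation}
\item The first bound is tight: $\EE_k=1/(4T_k)$ for every $k\in\NN$.
\item $(y_k)_{k\in\NN}$ converges weakly to a minimizer of $F$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:lyap} and~\ref{app:main}. It builds an affine minorant of $F$ from $x_k$, $y_k$, and $x_{k+1}$, whose slope gives the direction of $x_k-x_{k+1}$. This minorant replaces $F$ in the usual Lyapunov function of PPA. The error so introduced is a multiple of $\|\nabla f(x_{k+1})-\nabla f(x_k)\|^2$, and cocoercivity absorbs it. The argument is in the spirit of the elementary proofs in \cite{TV,WMYZ}.

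The following parameter choices depend only on $\alpha$. They do not depend on $R$ or on the total number of iterations.

\begin{proposition}
\label{p:rates}
The following hold:
\begin{enumerate}
\item\label{p:r1} If $\lambda_k\equiv1$ and $\tau_k=\alpha(k+1)/4$, then $\EE_k=\dfrac{2}{\alpha(k^2+3k+10)}$.
\item\label{p:r2} If $\lambda_k\equiv\lambda\in[1,2[$ and $\tau_k>0$ gives equality in \eqref{e:H}, then $\EE_k\sim\dfrac{2}{\lambda^2\alpha k^2}$.
\item\label{p:r3} If $\lambda_k/(2-\lambda_k)=(S_k/\alpha)^{1/4}$ and $\tau_k>0$ gives equality in \eqref{e:H}, then $\EE_k\sim\dfrac{1}{2\alpha k^2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:r1}: Apply Theorem~\ref{t:main}(b), noting that $T_k=\alpha(1+(k+1)(k+2)/8)$.

\ref{p:r2} and \ref{p:r3}: Since $S_k\ge\alpha$, we have $\lambda_k\in[1,2[$. Divide the equality in \eqref{e:H} by $S_k$. Its left side is then increasing in $\tau_k$ and decreasing in $S_k$, so $(\tau_k)_{k\in\NN}$ increases and condition (a) holds. Moreover, $S_k\to+\infty$, $\tau_k\sim\sqrt{\alpha S_k/2}$, and $\lambda_k\to\lambda$, with $\lambda=2$ in case \ref{p:r3}. Hence $\sqrt{S_{k+1}}-\sqrt{S_k}\to\lambda\sqrt{\alpha/8}$ and $T_k\sim S_k\sim\lambda^2\alpha k^2/8$.
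\end{proof}

\subsection{Sharpness of the step-size conditions}

\begin{theorem}
\label{t:sharp}
Consider \eqref{e:DR}--\eqref{e:ST}. Then the following hold:
\begin{enumerate}
\item\label{t:s1} Suppose that $\tau_k\to+\infty$, $\tau_{k+1}/\tau_k\to1$, and $\lambda_k\to\lambda\in[1,2]$. Then
\begin{equation}
\label{e:lower}
\liminf_{k\to+\infty}\frac{2\alpha S_k^2}{\tau_k^2}\,\EE_k\ge1
\quad\text{and}\quad
\limsup_{k\to+\infty}\alpha k^2\EE_k\ge\frac{2}{\lambda^2}.
\end{equation}
\item\label{t:s2} Suppose that $\lambda_k\equiv1$ and $\tau_k=h\alpha(k+1)$ for some $h>0$. Then
\[
\EE_k=\frac1{4T_k}\ \text{ for every }k\;\;\Leftrightarrow\;\;h\le\frac14,
\qquad\qquad
\EE_k=O\Big(\frac1{k^2}\Big)\;\;\Leftrightarrow\;\;h\le\frac13 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}, and all the examples have dimension at most two. For parameters as in part~\ref{t:s1}, the identity $\EE_k=1/(4T_k)$ forces $\limsup 2\tau_k^2/(\alpha S_k)\le1$. Thus the coefficient $2/\alpha$ in \eqref{e:H} cannot be lowered. The second inequality in \eqref{e:lower} shows that the constants in Proposition~\ref{p:rates} are the best possible among such parameters with the same limit $\lambda$.

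\subsection{Constant step-sizes}

\begin{theorem}
\label{t:const}
In the context of Problem~\ref{prob}, let $x_0\in\HH$ be arbitrary and consider \eqref{e:DR} with $\tau_k\equiv\tau>0$ and $\lambda_k\equiv\lambda\in[1,2[$. Set
\[
s=\frac{2\tau}{\alpha}+\frac{\lambda}{2-\lambda}\quad\text{and}\quad K=\|x_0-\widehat x\|^2+s^2\|x_0-y_0\|^2 .
\]
Then, for every $k\in\NN$,
\begin{equation}
\label{e:const}
F(y_k)-F(\widehat x)\le\frac{K}{2\tau(s+1+\lambda k)}\quad\text{and}\quad
\|x_k-y_k\|^2\le\frac{4K}{(s+\lambda k)^2}.
\end{equation}
Moreover, $F(y_k)-F(\widehat x)=o(1/k)$ and $\|x_k-y_k\|^2=o(1/k^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:const}. Since $z_{k+1}-z_k=\lambda(y_k-x_k)$, this answers the question in \cite[Remark~3.1]{DY}: both rates hold with no restriction on the step-size.

\begin{remark}
\rm In \cite{BP}, passing from gradients to general cocoercive operators worsens several linear rates. Here it changes the exponent. Take $\lambda_k\equiv1$ and $\HH=\CC$, viewed as $\RR^2$. Replace $\nabla f$ by $0$, and $\partial g$ by multiplication by a number $\zeta$ with $\re\zeta=\beta|\zeta|^2$, which is a $\beta$-cocoercive operator. Then $y_j=x_{j+1}=x_j/(1+\tau_j\zeta)$ and $|1+\tau_j\zeta|^2=1+(\tau_j^2+2\beta\tau_j)|\zeta|^2$. If $N=\sum_{j\le k}(\tau_j^2+2\beta\tau_j)\ge\beta^2$, we may choose $|\zeta|^2=1/N$. This gives $|x_k-y_k|/\tau_k\ge|x_0|/\sqrt{\mathrm{e}N}$. For linearly growing step-sizes, this is of order $k^{-3/2}$, whereas \eqref{e:main} gives $k^{-2}$.
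\end{remark}

\subsection{Comparison of algorithms}

Drori \cite{Dro} proves the following lower bound. Consider a deterministic method that minimizes a convex $f\in\mathscr{C}^{1,1}_{1/\alpha}(\RR^d)$ using $N$ evaluations of $(f,\nabla f)$, where $d\ge N+1$ and a minimizer lies within distance $R$ of the starting point. Its worst-case error is at least $R^2/(2\alpha\vartheta_N^2)$, for an explicit sequence satisfying $2\vartheta_N^2\sim N^2$. Taking $g=0$, the same bound holds for Problem~\ref{prob}, however the method accesses $g$.

The point $y_k$ requires $N=k+2$ calls to $f$, namely two initial gradients and $k$ proximal steps. Proposition~\ref{p:rates} therefore yields the following comparison, which is summarized in Table~\ref{tab}.

\begin{proposition}
Count a gradient step or a proximal step on $f$ as one call. As $N\to+\infty$, the worst-case error of the method in Proposition~\ref{p:rates}(\ref{p:r3}) after $N$ calls is at most $1/2+o(1)$ times that of any deterministic method making $N$ evaluations of $(f,\nabla f)$, the worst case being taken over all dimensions. For the method in Proposition~\ref{p:rates}(\ref{p:r2}) the factor is $2/\lambda^2+o(1)$, which is eventually below one if $\lambda>\sqrt2$.
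\end{proposition}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Activation of $f$ & Momentum & Leading term\\
\hline\hline
FBS, step-size $\alpha$ \cite{TV} & gradient & no & $1/(4k)$\\
FISTA \cite{BT} & gradient & yes & $2/k^2$\\
OptISTA \cite{JDR} (optimal with gradients) & gradient & yes & $1/k^2$\\
\hline
DRS, Proposition~\ref{p:rates}(\ref{p:r1}) & proximal & no & $2/k^2$\\
Relaxed DRS, Proposition~\ref{p:rates}(\ref{p:r2}) & proximal & no & $2/(\lambda^2k^2)$\\
Relaxed DRS, Proposition~\ref{p:rates}(\ref{p:r3}) & proximal & no & $1/(2k^2)$\\
\hline
\end{tabular}
\caption{Bounds on the last-iterate objective error for Problem~\ref{prob}, in units of $R^2/\alpha$. The last three rows are tight.\label{tab}}
\end{table}

The order $1/k^2$ cannot be improved even with proximal steps on both functions \cite{WS}. We do not claim that the constant $1/2$ is optimal among all proximal methods. Also, our upper bounds do not cover PRS itself, although the best method in Table~\ref{tab} has $\lambda_k\to2$.

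\section{Problems with linear operators}
\label{sec:lin}

In this section $\GG$ is a second real Hilbert space and $D$ is a nonzero bounded linear operator. We use
\[
\lambda_k\equiv1,\qquad\tau_k=\alpha(k+1)/4,\qquad T_k=\alpha(k^2+3k+10)/8,
\]
with $\alpha$ specified in each case.

\subsection{Chambolle-Pock method}
Let $D\colon\HH\to\GG$, let $g\in\Gamma_0(\HH)$, and let $\varphi\in\mathscr{C}^{1,1}_{1/\beta}(\GG)$ be convex. Minimizing $g+\varphi\circ D$ covers the image restoration problem of \cite{BP} with an arbitrary observation matrix, and with either the Huber penalty or the $\ell_1$ norm. Let $L\ge\|D\|^2$ and $\alpha=\beta/L$. Set $y_{-1}=\prox_{\alpha g}(\overline x-\alpha D^*\nabla\varphi(D\overline x))$, $\eta_{-1}=\eta_0=\nabla\varphi(Dy_{-1})$, and $\tau_{-1}=0$. The method of \cite{CP11} with variable step-sizes reads
\begin{equation}
\label{e:CP}
\begin{cases}
y_k=\prox_{\tau_kg}\big(y_{k-1}-D^*(\tau_k\eta_k+\tau_{k-1}(\eta_k-\eta_{k-1}))\big),\\
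\eta_{k+1}=\prox_{\sigma_k\varphi^*}(\eta_k+\sigma_kDy_k),\qquad\sigma_k=1/(L\tau_k).
\end{cases}
\end{equation}

\begin{proposition}
Let $\widehat x$ minimize $g+\varphi\circ D$. Then \eqref{e:CP} satisfies, for every $k\in\NN$,
\[
g(y_k)+\varphi(Dy_k)-g(\widehat x)-\varphi(D\widehat x)\le\frac{2L\|\overline x-\widehat x\|^2}{\beta(k^2+3k+10)}.
\]
\end{proposition}
\begin{proof}
We use the lifting of \cite{OV}. On $\HH\times\GG$, set
\[
\mathbf D(x,x')=Dx+(L\Id-DD^*)^{1/2}x',\qquad\mathbf f=\varphi\circ\mathbf D,\qquad\mathbf g(x,x')=g(x)+\iota_{\{0\}}(x').
\]
Then $\mathbf D\mathbf D^*=L\Id$ and $\nabla\mathbf f$ is $\alpha^{-1}$-Lipschitz continuous. Apply \eqref{e:DR}--\eqref{e:init} to $(\mathbf f,\mathbf g)$ from $(\overline x,0)$, and set $\eta_k=\nabla\varphi(\mathbf D\mathbf x_k)$. We have $\mathbf x_0=(y_{-1},0)$, each $\mathbf y_k$ has the form $(y_k,0)$, and
\[
\mathbf x_{k+1}=\mathbf y_k-\tau_k\mathbf D^*(\eta_{k+1}-\eta_k).
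\]
Inserting this in the formula for $\mathbf y_{k+1}$ gives the first line of \eqref{e:CP}. Applying $\mathbf D$ gives $Dy_k-L\tau_k(\eta_{k+1}-\eta_k)\in\partial\varphi^*(\eta_{k+1})$, which is the second line. Proposition~\ref{p:rates}(\ref{p:r1}) now applies.
\end{proof}

\subsection{Alternating direction method of multipliers}
Let $D\colon\GG\to\HH$, let $\psi\in\Gamma_0(\HH)$, and let $\varphi\in\Gamma_0(\GG)$ be $\rho$-strongly convex with $\rho>0$. Minimizing $\varphi+\psi\circ D$ covers total variation denoising. Suppose that the Lagrangian $\varphi(a)+\psi(b)+\scal{x}{Da-b}$ has a saddle point with multiplier $\widehat x$, and let $\widehat P$ be the optimal value. The dual problem is Problem~\ref{prob} with
\[
f=\varphi^*\circ(-D^*),\qquad g=\psi^*,\qquad\alpha=\rho/\|D\|^2,
\]
and $F(\widehat x)=-\widehat P$. With $x_0$ as in \eqref{e:init} and $a_0=\nabla\varphi^*(-D^*x_0)$, ADMM with penalties $\tau_k$ reads
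\begin{equation}
\label{e:ADMM}
\begin{cases}
b_k=\arg\min_b\ \psi(b)-\scal{x_k}{b}+\frac{\tau_k}2\|Da_k-b\|^2,\\
a_{k+1}=\arg\min_a\ \varphi(a)+\scal{x_k}{Da}+\frac{\tau_k}2\|Da-b_k\|^2,\\
x_{k+1}=x_k+\tau_k(Da_{k+1}-b_k).
\end{cases}
\end{equation}

\begin{proposition}
\label{p:admm}
Set $R=\|\overline x-\widehat x\|$. Then \eqref{e:ADMM} satisfies, for every $k\in\NN$,
\[
\|Da_{k+1}-b_k\|\le\frac{R}{T_k}\quad\text{and}\quad
|\varphi(a_{k+1})+\psi(b_k)-\widehat P|\le\frac{R(R+2\|\widehat x\|)}{2T_k}.
\]
\end{proposition}
Both bounds are $O(1/k^2)$ and involve no averaging. The proof is in Appendix~\ref{app:admm}.

\appendix

\section{A Lyapunov function}
\label{app:lyap}

In this appendix $x_0\in\HH$ and $S_0>0$ are arbitrary, $\lambda_k\in[1,2[$, and $w$ is any point with $g(w)<+\infty$. Set $\mu_k=\lambda_k-1$, $u_k=\nabla f(x_k)$, and $v_k=(x_k-y_k)/\tau_k-u_k\in\partial g(y_k)$. Define
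\[
p_k=u_k+v_k,\qquad e_k=\frac{u_{k+1}-u_k}{\lambda_k},\qquad q_k=p_k+e_k,\qquad c_k=-\scal{q_k}{e_k}.
\]
Then \eqref{e:DR} gives
\begin{equation}
\label{e:rel}
y_k=x_k-\tau_kp_k,\qquad x_{k+1}=x_k-\lambda_k\tau_kq_k,\qquad
\widetilde x_k:=x_k-\tau_kq_k=y_k-\tau_ke_k .
\end{equation}
Cocoercivity of $\nabla f$ at $x_k$ and $x_{k+1}$, and the identity $p_k=q_k-e_k$, yield
\begin{equation}
\label{e:coco}
\tau_kc_k\ge\alpha\|e_k\|^2\quad\text{and}\quad\|p_k\|^2=\|q_k\|^2+\|e_k\|^2+2c_k .
\end{equation}
Let $\ell_k=f(x_k)+\scal{u_k}{\cdot-x_k}$. The function
\[
\Lambda_k=\frac{\mu_k\ell_k+\ell_{k+1}}{\lambda_k}+g(y_k)+\scal{v_k}{\cdot-y_k}
\]
is an affine minorant of $F$ with gradient $q_k$. Set $m_k=\Lambda_k(\widetilde x_k)=\Lambda_k(y_k)+\tau_kc_k$ and
\begin{align*}
U_k(w)&=\tfrac12\|\widetilde x_k-w\|^2+T_k\big(m_k-F(w)\big)+\tfrac12T_k^2\|q_k\|^2,\\
V_k(w)&=U_k(w)+\tfrac12S_k^2\big(\|e_k\|^2+2c_k\big).
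\end{align*}
When $k$ is fixed, we omit the index $k$ and write a prime for the index $k+1$.

\begin{lemma}
\label{l:basic}
Fix $k\in\NN$ and set $d=y-x'=\tau(\mu q+e)$. Then
\begin{align}
m-F(w)&\le\scal{q}{\widetilde x-w},\label{e:b1}\\
F(y)&\le m+\tau^2\|e\|^2/(2\alpha),\label{e:b2}\\
m-m'&\ge\tau'\|q'\|^2+\scal{p'}{d}+(1-\mu)\tau c-\mu\tau\|e\|^2.\label{e:b3}
\end{align}
\end{lemma}
\begin{proof}
\eqref{e:b1}: This is the inequality $\Lambda(w)\le F(w)$.

\eqref{e:b2}: By \eqref{e:rel}, $x+\tau e=y+\tau q$ and $x'+\tau e=y-\mu\tau q$. So $y$ is the convex combination of these two points with weights $\mu/\lambda$ and $1/\lambda$. Convexity and \eqref{e:smooth} give
\[
f(y)-\frac{\tau^2\|e\|^2}{2\alpha}\le\frac{\mu\,\ell_k(y+\tau q)+\ell_{k+1}(y-\mu\tau q)}{\lambda}
=\frac{\mu\,\ell_k(y)+\ell_{k+1}(y)}{\lambda}+\mu\tau c .
\]
Add $g(y)$ and use $\mu\le1$ and $c\ge0$.

\eqref{e:b3}: For every $j$, the affine function $\ell_j-\ell_{j+1}$ is nonnegative at $x_j$ and has gradient $-\lambda_je_j$. Since $v'\in\partial g(y')$, it follows that
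\begin{align*}
\Lambda(y)-\Lambda'(y)&\ge\frac{\mu}{\lambda}(\ell_k-\ell_{k+1})(y)+\frac1{\lambda'}(\ell_{k+1}-\ell_{k+2})(y)\\
&\ge-\mu\scal{e}{y-x}-\scal{e'}{d}=-\mu\tau(c+\|e\|^2)-\scal{e'}{d}.
\end{align*}
Moreover, $y-y'=d+\tau'p'$ gives $\Lambda'(y)-\Lambda'(y')=\scal{q'}{d}+\tau'(\|q'\|^2+c')$. Add these two relations and use $m-m'=\Lambda(y)-\Lambda'(y')+\tau c-\tau'c'$.
\end{proof}

\begin{lemma}
\label{l:step}
Fix $k\in\NN$, set $\theta=\tau/\tau'$, and suppose that $\Delta_k:=(1-\theta\mu)S'-2\mu\tau>0$. Define
\[
G=\frac{(1-\mu^2)^2(\theta S'+\tau)^2}{(1+\theta\mu)\Delta_k}
\quad\text{and}\quad
\Omega_k=S^2+\frac{2\alpha}{\tau}S(S+\mu S')-\mu^2S'^2-S'G .
\]
Then $V_k(w)-V_{k+1}(w)\ge\frac12\Omega_k\|e_k\|^2$.
\end{lemma}
\begin{proof}
Since $x'=\widetilde x-\mu\tau q=\widetilde x'+\tau'q'$, inequality \eqref{e:b1} gives
\begin{align*}
\tfrac12\|\widetilde x-w\|^2-\tfrac12\|x'-w\|^2&\ge\mu\tau(m-F(w))-\tfrac12\mu^2\tau^2\|q\|^2,\\
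\tfrac12\|x'-w\|^2-\tfrac12\|\widetilde x'-w\|^2&\ge\tau'(m'-F(w))+\tfrac12\tau'^2\|q'\|^2 .
\end{align*}
Using $T+\mu\tau=S'=T'-\tau'$, then \eqref{e:coco} and \eqref{e:b3}, we obtain
\begin{align*}
\frac{U-V'}{S'}&\ge m-m'+\tfrac12(S'-2\mu\tau)\|q\|^2-\tau'\|q'\|^2-\tfrac12S'\|p'\|^2\\
&\ge\scal{p'}{d}+(1-\mu)\tau c-\mu\tau\|e\|^2+\tfrac12(S'-2\mu\tau)\|q\|^2-\tfrac12S'\|p'\|^2 .
\end{align*}
Set $a=u'+v=q+\mu e$ and $\xi=v'-v$, so that $p'=a+\xi$. We have
\begin{gather*}
\scal{a}{d}=\tau\big(\mu\|q\|^2+\mu\|e\|^2-(1+\mu^2)c\big),\qquad
\|a\|^2=\|q\|^2-2\mu c+\mu^2\|e\|^2,\\
d=\tau\big(\mu a+(1-\mu^2)e\big).
\end{gather*}
After substitution the terms in $\|q\|^2$ cancel, and $S'-\lambda\tau=S$ gives
\begin{equation}
\label{e:Q}
\frac{U-V'}{S'}\ge\mu Sc-\tfrac12\mu^2S'\|e\|^2+Q,
\end{equation}
where $Q=-T\scal{\xi}{a}+\tau(1-\mu^2)\scal{\xi}{e}-\frac12S'\|\xi\|^2$. Monotonicity of $\partial g$ gives $\scal{\xi}{y-y'}\le0$. After division by $\tau'$, this reads
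\[
\|\xi\|^2+(1+\theta\mu)\scal{\xi}{a}+\theta(1-\mu^2)\scal{\xi}{e}\le0 .
\]
We use it to eliminate $\scal{\xi}{a}$ from $Q$, and then minimize over $\xi$:
\[
Q\ge\frac{\frac12\Delta_k\|\xi\|^2+(1-\mu^2)(\theta S'+\tau)\scal{\xi}{e}}{1+\theta\mu}\ge-\frac G2\|e\|^2 .
\]
Hence \eqref{e:Q} yields
\begin{equation}
\label{e:UV}
U-V'\ge\mu SS'c-\tfrac12(\mu^2S'^2+S'G)\|e\|^2 .
\end{equation}
Add $V-U=\frac12S^2(\|e\|^2+2c)$ and use $c\ge\alpha\|e\|^2/\tau$.
\end{proof}

\begin{lemma}
\label{l:init}
We have $V_0(w)\le\|x_0-w\|^2+S_0^2\|p_0\|^2$. Under \eqref{e:init}, we have $V_0(w)\le\frac12\|\overline x-w\|^2$.
\end{lemma}
\begin{proof}
By \eqref{e:b1},
\[
U_0(w)\le\tfrac12\|\widetilde x_0-w+T_0q_0\|^2=\tfrac12\|x_0-w+S_0q_0\|^2\le\|x_0-w\|^2+S_0^2\|q_0\|^2,
\]
and the first claim follows from \eqref{e:coco}.

Now assume \eqref{e:init}. Set $\overline p=(\overline x-x_0)/\alpha$ and $v_{-1}=\overline p-\nabla f(\overline x)\in\partial g(x_0)$. Introduce a step of length zero by setting $x_{-1}=y_{-1}=x_0$, $\tau_{-1}=0$, $\lambda_{-1}=1$, and $S_{-1}=\alpha$. Then $e_{-1}=0$, $c_{-1}=0$, $q_{-1}=u_0+v_{-1}$, $m_{-1}=F(x_0)$, and \eqref{e:rel} holds for $k=-1$. The proofs of \eqref{e:b1}, \eqref{e:b3}, and \eqref{e:UV} do not divide by $\tau$, and $\Delta_{-1}=\alpha>0$. Thus \eqref{e:UV} applies and gives
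\[
V_0(w)\le U_{-1}(w)=\tfrac12\|x_0-w\|^2+\alpha(F(x_0)-F(w))+\tfrac12\alpha^2\|q_{-1}\|^2 .
\]
Next, add the three inequalities
\begin{align*}
f(\overline x)&\ge f(x_0)+\scal{u_0}{\overline x-x_0}+\tfrac\alpha2\|q_{-1}-\overline p\|^2,\\
f(w)&\ge f(\overline x)+\scal{\nabla f(\overline x)}{w-\overline x},\\
g(w)&\ge g(x_0)+\scal{v_{-1}}{w-x_0},
\end{align*}
the first of which comes from \eqref{e:smooth}. The result is
\[
F(x_0)-F(w)+\tfrac\alpha2\|q_{-1}\|^2\le\scal{\overline p}{x_0-w}+\tfrac\alpha2\|\overline p\|^2 .
\]
Therefore $U_{-1}(w)\le\frac12\|x_0-w+\alpha\overline p\|^2=\frac12\|\overline x-w\|^2$.
\end{proof}

\begin{lemma}
\label{l:final}
Fix $k\in\NN$, set $W=\frac14S^2(\|e\|^2+2c)$, and suppose that
\begin{equation}
\label{e:C2}
2\tau^2T\le\alpha S^2(1+2\alpha/\tau).
\end{equation}
Then
\begin{align}
W&\ge T\tau^2\|e\|^2/(2\alpha)\ge T(F(y)-m),\label{e:f0}\\
V(w)&\ge2T(F(y)-F(w)),\label{e:f1}\\
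V(w)&\ge\tfrac12\|\widetilde x-w\|^2+\tfrac12T^2\|q\|^2+W+T(F(y)-F(w))\label{e:f2}\\
&\ge\tfrac14S^2\|p\|^2+T(F(y)-F(w)).\label{e:f3}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{e:f0} follows from \eqref{e:coco}, \eqref{e:C2}, and \eqref{e:b2}. By \eqref{e:b1},
\[
\tfrac12\|\widetilde x-w\|^2+\tfrac12T^2\|q\|^2\ge T\scal{q}{\widetilde x-w}\ge T(m-F(w)).
\]
Hence $V=U+2W\ge2T(m-F(w))+2W$, and \eqref{e:f0} gives \eqref{e:f1}. Applying \eqref{e:f0} to only one copy of $W$ in $U+2W$ gives \eqref{e:f2}. Finally, \eqref{e:f3} follows from $T\ge S$ and \eqref{e:coco}.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\label{app:main}

\begin{lemma}
\label{l:cond}
Suppose that condition {\rm(a)} holds with any $S_0>0$, or that condition {\rm(b)} holds with $S_0=\alpha$. Then, for every $k\in\NN$, $\Delta_k>0$, $\Omega_k\ge0$, and \eqref{e:C2} holds.
\end{lemma}
\begin{proof}
(a): Set $s=S/\tau$, $t=S'/\tau=s+\lambda$, and $\kappa=\lambda/(2-\lambda)=(1+\mu)/(1-\mu)\ge1$. Condition \eqref{e:H} gives $s>\kappa$ and $\alpha/\tau\ge2/(s-\kappa)$. Since $\theta\le1$,
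\[
(1+\theta\mu)\Delta_k=(1-\theta^2\mu^2)S'-2\mu\tau(1+\theta\mu)\ge\tau(1-\mu^2)(t+1-\kappa)>0 .
\]
Consequently,
\[
\frac G\tau\le(1-\mu^2)\frac{(t+1)^2}{t+1-\kappa}=(1-\mu^2)t+2\lambda+\frac{\lambda^2\kappa}{t+1-\kappa},
\]
where we used $(1-\mu^2)(1+\kappa)=2\lambda$ and $(1-\mu^2)\kappa=\lambda^2$. It follows that
\[
\frac{\mu^2S'^2+S'G}{\tau^2}\le s^2+4\lambda s+3\lambda^2+\lambda^2\kappa+\frac{\lambda^2\kappa(\kappa-1)}{t+1-\kappa}.
\]
On the other hand, $S+\mu S'=\lambda\tau(s+\mu)$, so
\[
\frac{2\alpha}{\tau}\cdot\frac{S(S+\mu S')}{\tau^2}\ge\frac{4\lambda s(s+\mu)}{s-\kappa}\ge4\lambda\Big(s+\mu+\kappa+\frac{\kappa^2}{s-\kappa}\Big).
\]
Subtracting gives
\[
\frac{\Omega_k}{\tau^2}\ge\lambda(4-\lambda)(\kappa-1)+\lambda\kappa\Big(\frac{4\kappa}{s-\kappa}-\frac{\lambda(\kappa-1)}{t+1-\kappa}\Big)\ge0 .
\]
Finally, $2\tau^2\le\alpha S$ gives $2\tau^2T\le\alpha S^2(1+\tau/S)$ and $\tau/S\le\alpha/(2\tau)$, which proves \eqref{e:C2}.

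(b): Replacing $(f,g,\tau_k)$ by $(\alpha f,\alpha g,\tau_k/\alpha)$, we may assume that $\alpha=1$. Here $\mu=0$ and $\Delta_k=S'>0$. For any $h>0$,
\begin{equation}
\label{e:Slin}
S=1-\frac\tau2+\frac{\tau^2}{2h}\quad\text{and}\quad\theta S'\le1+\frac{h(k+1)^2}2=S+\frac\tau2 .
\end{equation}
Therefore
\begin{equation}
\label{e:Olin}
\Omega_k\ge S^2\Big(1+\frac2\tau\Big)-\Big(S+\frac{3\tau}2\Big)^2
=S\Big(\frac2\tau-1+\Big(\frac1h-3\Big)\tau\Big)-\frac{9\tau^2}4 .
\end{equation}
If $h\le1/4$, then $S\ge3\tau^2/2$ and the factor multiplying $S$ is at least $2\sqrt2-1>3/2$. So the right side of \eqref{e:Olin} is nonnegative. Also $2\tau^2\le S+\tau/2$, whence $2\tau^2T\le(S+3\tau/2)^2\le S^2(1+2/\tau)$.
\end{proof}

We now prove the three assertions of the theorem.

1: By Lemmas~\ref{l:step}, \ref{l:init}, and~\ref{l:cond}, the sequence $(V_k(\widehat x))_{k\in\NN}$ is nonincreasing and bounded above by $R^2/2$. Hence \eqref{e:f1} and \eqref{e:f3} give \eqref{e:main}.

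2: Fix $k$, and take $\HH=\RR$, $f=0$, $g=|\cdot|/(2T_k)$, and $\overline x=1$. This is the worst case for PPA in \cite{THG}. By induction, $x_j=1-S_j/(2T_k)$ and $y_j=1-T_j/(2T_k)$ for $j\le k$. Thus $y_k=1/2$ and
\begin{equation}
\label{e:ppa}
\EE_k\ge1/(4T_k).
\end{equation}
This lower bound holds for all step-sizes and all relaxation parameters in $[1,2]$.

3: By \eqref{e:f2} and \eqref{e:f0}, the sequences $(\widetilde x_k)$ and $(T_k\tau_k^2\|e_k\|^2)$ are bounded. Since $T_k\to+\infty$, we get $y_k-\widetilde x_k=\tau_ke_k\to0$. By assertion 1 and weak lower semicontinuity, every weak sequential cluster point of $(y_k)$ minimizes $F$. Let $w_1$ and $w_2$ be two such points. As in \cite{JR}, we subtract their Lyapunov functions. Both are nonincreasing and nonnegative, so
\[
V_k(w_1)-V_k(w_2)=\scal{\widetilde x_k}{w_2-w_1}+\tfrac12\|w_1\|^2-\tfrac12\|w_2\|^2
\]
converges. Passing to the limit along the two subsequences gives $\|w_1-w_2\|^2=0$. \qed

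\section{Proof of Theorem~\ref{t:sharp}}
\label{app:sharp}

We identify $\RR^2$ with $\CC$. For $\phi\in\left]0,\pi/2\right[$, set $\varepsilon=\mathrm{e}^{\mathrm i\phi}$. The projection onto the line $\RR\varepsilon$ is $Pz=(z+\varepsilon^2z^*)/2$, where $z^*$ is the complex conjugate of $z$.

\vspace{.2cm}
\noindent\textbf{Part \ref{t:s1}} --
The assumptions imply $\tau_k/S_k\to0$, and hence $S_{k+1}/S_k\to1$. We construct an instance in which the iterates move along a line and reach the region where $f>0$ only at the end. For $j\in\NN$, take
\[
f(z)=\frac{(\max\{\im z,0\})^2}{2\alpha},\qquad
g=\iota_{\RR\varepsilon}-\frac{\scal{\varepsilon}{\cdot}}{\tau_j},\qquad
\overline x=-\frac{S_j}{\tau_j}\varepsilon .
\]
Then $\prox_{\tau g}z=Pz+(\tau/\tau_j)\varepsilon$ and $\widehat x=\alpha\varepsilon/(\tau_j\sin^2\phi)$. Thus $F(\widehat x)\le F(0)=0$, and $|\overline x-\widehat x|\sim S_j/\tau_j$ as $j\to+\infty$. By induction, $x_k=(S_k-S_j)\varepsilon/\tau_j$ and $\nabla f(x_k)=0$ for $k\le j$. In particular, $x_j=0$.

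Keep $\phi$ fixed and let $j\to+\infty$. As $\tau\to+\infty$, $\prox_{\tau f}$ converges locally uniformly to the projection $\Pi$ onto $\{\im z\le0\}$. Also $\tau_{j+n}/\tau_j\to1$ for each fixed $n$. Induction on $n$ therefore shows that $x_{j+n}+\tau_{j+n-1}\nabla f(x_{j+n})\to Z_n$ and $y_{j+n}\to Y_n$, where
\[
Z_0=0,\qquad Y_n=P(2\Pi Z_n-Z_n)+\varepsilon,\qquad Z_{n+1}=Z_n+\lambda(Y_n-\Pi Z_n).
\]
Set $\omega_n=Z_n-\mathrm i/\sin\phi$. If $\im Z_n\ge0$, then $\Pi Z_n=\re\omega_n$ and $Y_n=P\omega_n^*$. Hence
\[
\omega_{n+1}=\zeta\omega_n,\quad\text{where}\quad\zeta=1+\lambda(\varepsilon^2-1)/2 .
\]
Since $|\zeta|\le1$ and $|\omega_0|=1/\sin\phi$, the condition $\im Z_n\ge0$ holds for every $n$ by induction. Thus $\omega_n=-\mathrm i\zeta^n/\sin\phi$ and $\im Y_n=\im(\zeta^n\varepsilon)$. Moreover $g(y_{j+n})\to0$, so $F(y_{j+n})\to f(Y_n)$. Taking $k=j+n$, we obtain, for all $n$ and $\phi$,
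\[
\liminf_{k\to+\infty}\frac{2\alpha S_k^2}{\tau_k^2}\,\EE_k\ge\big(\max\{\im(\zeta^n\varepsilon),0\}\big)^2 .
\]
Let $n=\lfloor\pi/(2\lambda\phi)\rfloor$ and $\phi\to0$. Since $\zeta=1+\mathrm i\lambda\phi+O(\phi^2)$, we have $\zeta^n\varepsilon\to\mathrm i$. This proves the first inequality in \eqref{e:lower}.

Suppose that $\limsup\alpha k^2\EE_k=C<2/\lambda^2$. The first inequality gives $\limsup k\lambda_k\tau_k/S_k\le\lambda\sqrt{2C}<2$. So, for some $b<2$, we have $S_{k+1}\le(1+b/k)S_k$ for all large $k$. Then $T_k\le S_{k+1}=O(k^b)$, and \eqref{e:ppa} contradicts $\EE_k=O(1/k^2)$.

\vspace{.2cm}
\noindent\textbf{Part \ref{t:s2}} --
We may assume that $\alpha=1$. If $h\le1/4$, then $\EE_k=1/(4T_k)$ by Theorem~\ref{t:main}. If $h>1/4$, part~\ref{t:s1} gives $\liminf k^2\EE_k\ge2$, whereas $k^2/(4T_k)\to1/(2h)<2$. This proves the first equivalence.

Suppose that $h\le1/3$. Then \eqref{e:Slin} gives $S\ge4\tau^2/3$, and \eqref{e:Olin} gives $\Omega_k\ge-S-9\tau^2/4\ge-3S$. Also $\tau^2T\le3S^2/4+S^2/\tau$. Hence \eqref{e:b2} and \eqref{e:coco} yield
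\begin{align*}
V_k(\widehat x)&\ge T(F(y)-F(\widehat x))+\tfrac12\big(S^2(1+2/\tau)-\tau^2T\big)\|e\|^2\\
&\ge T(F(y)-F(\widehat x))+\tfrac18S^2\|e\|^2 .
\end{align*}
By Lemma~\ref{l:step}, $V_{k+1}(\widehat x)\le(1+12/S_k)V_k(\widehat x)$. Since $\sum_k1/S_k<+\infty$, Lemma~\ref{l:init} gives $V_k(\widehat x)\le C_h\|\overline x-\widehat x\|^2$, with $C_h$ depending only on $h$. Therefore $\EE_k\le C_h/T_k=O(1/k^2)$.

Suppose now that $h>1/3$. For an integer $n\ge2$, take $\sin\phi=1/n$, $f(z)=(\im z)^2/2$, $g=\iota_{\RR\varepsilon}$, and $\overline x=\varepsilon$, so that $\widehat x=0$. The iterates have the form $y_k=r_k\varepsilon$ and $x_k=r_{k-1}\cos\phi+\mathrm i\gamma_k\sin\phi$, where $r_{-1}=\gamma_0=1-n^{-2}$ and
\begin{equation}
\label{e:rec}
r_k=r_{k-1}-\frac{r_{k-1}+(\tau_k-1)\gamma_k}{n^2},\qquad
\gamma_{k+1}=\gamma_k+\frac{r_k-\gamma_k}{1+\tau_k}.
\end{equation}
In particular, $\EE_k\ge r_k^2/(2n^2)$. Since $\gamma_k$ is a convex combination of $r_{-1},\dots,r_{k-1}$, induction gives
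\[
\sum_{j=0}^k|r_j-r_{j-1}|\le\prod_{j=0}^k\Big(1+\frac{2+\tau_j}{n^2}\Big)-1 .
\]
Fix $t_0>0$ with $\exp(ht_0^2/2)<2$. For $k=\lfloor t_0n\rfloor$, the right side tends to $\exp(ht_0^2/2)-1<1$. Along a subsequence of integers $n$, the vector $X_k=(r_{k-1},\gamma_k)$ at this index therefore converges to a nonzero limit.

Uniformly for $k/n$ in compact subsets of $\left]0,+\infty\right[$, the recursion \eqref{e:rec} has the form
\[
X_{k+1}=\big(\Id+n^{-1}M(k/n)+O(n^{-2})\big)X_k,\qquad
M(t)=\begin{pmatrix}0&-ht\\1/(ht)&-1/(ht)\end{pmatrix}.
\]
By the convergence of Euler's method, along that subsequence $X_{\lfloor tn\rfloor}$ converges, for every $t\ge t_0$, to the value at $t$ of a nonzero solution $X=(r,\gamma)$ of $\dot X=MX$. Its first component is not identically zero and solves
\[
\ddot r+\frac{1/h-1}{t}\,\dot r+r=0,
\]
which is the vanishing-damping equation of \cite{SBC} for a quadratic. Hence $r(t)=t^{-\nu}B(t)$, where $\nu=1/(2h)-1$ and $B$ is a nonzero real solution of Bessel's equation of order $\nu$. Every such solution satisfies $\sqrt t\,B(t)=A\cos(t-\delta)+o(1)$ as $t\to+\infty$, for some $A\ne0$ and $\delta\in\RR$. Thus, for every $t\ge t_0$,
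\[
\sup_kk^2\EE_k\ge\tfrac12t^2r(t)^2=\tfrac12t^{3-1/h}\big(A\cos(t-\delta)+o(1)\big)^2 .
\]
The right side is unbounded because $h>1/3$. \qed

\section{Proof of Theorem~\ref{t:const}}
\label{app:const}

Use Appendix~\ref{app:lyap} with $S_0=s\tau$. Then $S_k=\tau(s+\lambda k)$ and condition (a) holds. Lemmas~\ref{l:step}, \ref{l:init}, and~\ref{l:cond} give, for every $w$ with $g(w)<+\infty$,
\begin{equation}
\label{e:Vw}
V_k(w)\le\|x_0-w\|^2+s^2\|x_0-y_0\|^2 .
\end{equation}
With $w=\widehat x$, inequalities \eqref{e:f1} and \eqref{e:f3} yield \eqref{e:const}.

Set $\delta_k=F(y_k)-F(\widehat x)$. By \eqref{e:rel}, \eqref{e:b1}, \eqref{e:b2}, and $\|e_k\|\le\|p_k\|$,
\begin{align*}
\tfrac12\|x_k-\widehat x\|^2-\tfrac12\|x_{k+1}-\widehat x\|^2
&=\lambda\tau\scal{q_k}{\widetilde x_k-\widehat x}+\tfrac12\lambda(2-\lambda)\tau^2\|q_k\|^2\\
&\ge\lambda\tau\Big(\delta_k-\frac{\|x_k-y_k\|^2}{2\alpha}\Big).
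\end{align*}
Since $\sum_k\|x_k-y_k\|^2<+\infty$ by \eqref{e:const}, we get $\sum_k\delta_k<+\infty$. For $k\ge4$, let $j=j(k)$ minimize $\delta_j$ over the integers in $[k/4,k/2]$. Then $k\delta_j\to0$. Apply \eqref{e:Vw} and \eqref{e:f3} to the iteration started at $x_j$, with $w=y_j$:
\[
\tfrac14\big(s+\lambda(k-j)\big)^2\|x_k-y_k\|^2+\tau\big(s+1+\lambda(k-j)\big)(\delta_k-\delta_j)\le(1+s^2)\|x_j-y_j\|^2 .
\]
The right side tends to $0$, $k\delta_j\to0$, and $k-j\ge k/2$. Hence $k^2\|x_k-y_k\|^2\to0$ and $k\delta_k\to0$. \qed

\section{Proof of Proposition~\ref{p:admm}}
\label{app:admm}

Set $y_k=x_k+\tau_k(Da_k-b_k)$. The optimality conditions in \eqref{e:ADMM} are $y_k\in\partial\psi(b_k)$ and $-D^*x_{k+1}\in\partial\varphi(a_{k+1})$. Hence $(x_k,y_k)_{k\in\NN}$ satisfies \eqref{e:DR} with $u_k=-Da_k$, $v_k=b_k$, and $q_k=b_k-Da_{k+1}$. Since $V_k(\widehat x)\le R^2/2$, inequality \eqref{e:f2} gives $\|q_k\|\le R/T_k$.

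The Fenchel-Young equality gives $\varphi(a_{k+1})+\psi(b_k)=-\Lambda_k(0)$. Therefore
\[
\varphi(a_{k+1})+\psi(b_k)-\widehat P=F(\widehat x)-\Lambda_k(\widehat x)+\scal{q_k}{\widehat x}.
\]
By \eqref{e:f0}, Young's inequality, and \eqref{e:f2},
\[
0\le F(\widehat x)-\Lambda_k(\widehat x)\le F(y_k)-m_k+\scal{q_k}{\widetilde x_k-\widehat x}\le\frac{V_k(\widehat x)}{T_k}\le\frac{R^2}{2T_k}.
\]
Together with $|\scal{q_k}{\widehat x}|\le R\|\widehat x\|/T_k$, this proves the result. \qed

\end{document}
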